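\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ld}{\Lambda^\delta}
\newcommand{\Jl}{\mathcal{J}_\lambda^\delta}
\newcommand{\F}{\mathcal{F}}
\newcommand{\IO}{I_{\mathcal{O}}}
\newcommand{\sd}{\sigma^\dagger}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Optimal error bounds for the Oracle-based Proximal Gradient Method\\ in nonlinear compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees in nonlinear compressed sensing depend on the restricted isometry constants $\alpha\le\beta$ of the Jacobian and on a constant $\gamma$ bounding the linearization error. Motivated by Electrical Impedance Tomography, Lazzaro, Morigi and Ratti bounded the error of a proximal gradient method with a support Oracle, obtaining recovery when $2\gamma<\alpha$ and the Jacobian is injective. We determine the optimal form of this result. The method succeeds whenever $\gamma<\alpha$, and no method is uniformly stable for $\gamma\ge\alpha$. At noise level $\delta$, its error can be brought arbitrarily close to $\sqrt\alpha\,\delta/(\alpha-\gamma)$. The best possible worst-case error is the smaller quantity $\delta/\sqrt{\alpha-\gamma}$, but we prove that any algorithm improving on the first constant needs exponentially many evaluations of the forward map. With a continuation strategy, the same threshold and constant are attained under assumptions on sparse vectors only, for any ratio $\beta/\alpha$, and even if the Oracle misses part of the support.
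\end{abstract}

\section{Introduction}

Compressed sensing (CS) \cite{CRT,Donoho} shows that a sparse vector can be computed stably from few linear measurements when the sensing matrix has the Restricted Isometry Property (RIP). In Electrical Impedance Tomography (EIT), as in many other imaging techniques, the data depend nonlinearly on the unknown. One then has to recover $\sd\in\R^n$ from
\begin{equation}\label{eq:model}
\Ld=\Phi(\sd)+\eta\in\R^m,\qquad \|\eta\|\le\delta,
\end{equation}
knowing that $\sd$ differs from a reference vector $\sigma_0$ in few components. Following Blumensath \cite{Blumensath}, one assumes that the Jacobian of $\Phi$ has the RIP with constants $\alpha\le\beta$, and that the squared linearization error is at most $\gamma$ times the squared increment.

Lazzaro, Morigi and Ratti \cite{LMR} solve \eqref{eq:model} by applying the Proximal Gradient Method (PGM) to a regularized functional $\Jl$, which includes a quadratic penalty of weight $\lambda\rho$. The iterates are constrained to a set $K$ determined by an \emph{Oracle}, a learned estimator of the support. Their main result \cite[Theorem 2]{LMR} is the estimate
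\begin{equation}\label{eq:LMR}
\|\sigma-\overline\sigma\|^2\le\frac{4}{\alpha+\lambda\rho-2\gamma}\,\Jl(\sigma)\qquad\forall\sigma\in K
\end{equation}
for a cluster point $\overline\sigma$ of the iterates, valid when the denominator is positive. For $2\gamma<\alpha$ and $\lambda\sim\delta$ they deduce an error $O(\sqrt\delta)$, plus a multiple of the distance from $\sd$ to $K$. Three questions remain. The first is how much nonlinearity can be tolerated, and at what cost in accuracy. The second is whether another algorithm could do better. The third concerns undersampling: the RIP is assumed in \cite{LMR} for all directions of $\R^n$, which forces $m\ge n$, and any component missed by the Oracle is lost.

We answer these questions in three theorems. Theorem \ref{thm:main} improves \eqref{eq:LMR}, for the same algorithm and under weaker hypotheses. For every $\gamma<\alpha$, it gives an error bound that tends, for small step-size and regularization parameter, to
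\begin{equation}\label{eq:Estar}
E_*(\delta)=\frac{\sqrt\alpha}{\alpha-\gamma}\,\delta .
\end{equation}
Theorem \ref{thm:sparse} reaches the same bound with hypotheses on sparse vectors only, and with no error term due to the Oracle. In particular, noise-free recovery is exact from a number of random combinations of the measurements proportional, up to a logarithm, to the size of the predicted support plus the number of missed components. Theorem \ref{thm:lower} shows that these results are optimal. The threshold $\gamma<\alpha$ is necessary, and no algorithm can guarantee the error $(1-\varepsilon)E_*(\delta)$ unless it evaluates $\Phi$ a number of times exponential in the sparsity, even with an exact Oracle. With unlimited evaluations the optimal error is exactly $\delta/\sqrt{\alpha-\gamma}$. The price of efficiency is therefore the factor $(1-\gamma/\alpha)^{-1/2}$, which diverges at the threshold.

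Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} introduces the assumptions. Section \ref{sec:reg} presents the variational model and a sharp stability estimate. The PGM is analyzed in Section \ref{sec:PGM}, and its version for inexact Oracles in Section \ref{sec:sparse}. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:concl} some final comments. The three theorems are proved in the Appendix.

\section{Related works}\label{sec:related}

The closest results are those of \cite{LMR}, whose statements we number as in the preprint of April 2024, and of \cite{Blumensath}. In \cite[Corollary 2]{Blumensath}, Iterative Hard Thresholding with step-size $\mu$ is analyzed under the condition $\beta\le1/\mu<\frac32\alpha-4\gamma$, which forces $\beta<\frac32\alpha$ and $\gamma<\alpha/8$. Quasi-linear measurements are treated in \cite{EFS}. The recent frameworks \cite{ABC,CM} rest on a restricted approximate invertibility condition, which requires the gradient step to be close to the error vector. They cover nonsmooth Gaussian models that are outside our scope, but are not aimed at exact constants.

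Our one-step estimate follows the classical monotonicity argument for the Landweber iteration \cite{HNS}; convergence under stability hypotheses is studied in \cite{dHQS}. The use of a geometrically decreasing parameter to keep proximal iterates sparse, and the way we count their active components, come from the analysis of linear problems by Xiao and Zhang \cite{XZ}. As in \cite{JTK,XZ}, we allow arbitrary condition numbers by increasing the order of the RIP. Those works rely on restricted strong convexity of the loss. Here the misfit need not be convex along sparse directions, and the objective need not decrease along the iterations. Penalizing only the complement of an estimated support is due to Vaswani and Lu \cite{VL}.

Hiding a random direction from all the queries of an algorithm is a standard technique in information-based complexity \cite{NY}; see \cite{RL} for approximately convex functions. Gaining length through small, fast oscillations goes back to Nash \cite{Nash}. What is new here is a construction combining the two with arbitrarily small loss in the constants $\alpha$ and $\gamma$. For approaches to non-convexity that use the specific structure of EIT, see \cite{APPW,Harrach}.

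\section{Forward model and assumptions}\label{sec:model}

In the complete electrode model of EIT \cite{SCI}, the vector $\sigma$ collects the nodal values of a piecewise affine conductivity and belongs to $K_{0,1}=[c_0,c_1]^n$, with $0<c_0<c_1$. The vector $\Phi(\sigma)$ collects the electrode voltages computed by a finite element solver.

We only use that $\Phi$ is of class $C^1$ near $K_{0,1}$, with Jacobian $J_\Phi$, together with the following conditions. Norms are Euclidean, and operator norms for matrices. Given a convex set $K\subset K_{0,1}$, $0<\alpha\le\beta$ and $\gamma\ge0$, we write $\Phi\in\F_K(\alpha,\beta,\gamma)$ if, for all $\sigma,\sigma_1,\sigma_2\in K$, we have:
\begin{enumerate}
\item Restricted Isometry Property:
\begin{equation}\label{eq:RIP}
\alpha\|\sigma_1-\sigma_2\|^2\le\|J_\Phi(\sigma)(\sigma_1-\sigma_2)\|^2\le\beta\|\sigma_1-\sigma_2\|^2;
\end{equation}
\item Mild non-linearity:
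\begin{equation}\label{eq:MN}
\|\Phi(\sigma_1)-\Phi(\sigma_2)-J_\Phi(\sigma_2)(\sigma_1-\sigma_2)\|^2\le\gamma\|\sigma_1-\sigma_2\|^2 .
\end{equation}
\end{enumerate}
By homogeneity, \eqref{eq:RIP} extends to all directions in the span of $K-K$. It also implies that $\Phi$ is $\sqrt\beta$-Lipschitz on $K$. The hypothesis of \cite[Theorem 2]{LMR} is $\Phi\in\F_{K_{0,1}}(\alpha,\beta,\gamma)$, which implies ours for every $K$.

\begin{rem}\label{rem:EIT}
For EIT with enough electrodes and a fine computational mesh, $J_\Phi$ is uniformly injective and Lipschitz continuous on $K_{0,1}$, see \cite{LR} and \cite[Theorem 1]{LMR}. If $L$ is its Lipschitz constant, \eqref{eq:MN} holds with $\gamma=L^2\operatorname{diam}(K)^2/4$. Hence $\gamma<\alpha$ on sets of small diameter. For large contrast this inequality is a hypothesis, as is $2\gamma<\alpha$ in \cite{LMR}.
\end{rem}

\section{The regularized model and a sharp stability estimate}\label{sec:reg}

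For $\lambda>0$ and $\rho\ge0$, the functional considered in \cite{LMR} is
\begin{equation}\label{eq:J}
\Jl(\sigma)=f(\sigma)+\lambda g(\sigma),\qquad f(\sigma)=\frac12\|\Phi(\sigma)-\Ld\|^2+\frac{\lambda\rho}2\|\sigma\|^2 .
\end{equation}
We let $g$ be any proper, lower semi-continuous, convex and non-negative functional with domain $K\subset K_{0,1}$. The main example is $g=R+\chi_K$, where $R$ is an $\ell^1$ or Total Variation penalty, and $\chi_K$ equals $0$ on $K$ and $+\infty$ elsewhere. A point $\overline\sigma$ is \emph{stationary} if $-\nabla f(\overline\sigma)\in\lambda\partial g(\overline\sigma)$.

By the triangle inequality, \eqref{eq:RIP} and \eqref{eq:MN} give $\Phi$ the lower Lipschitz constant $\sqrt\alpha-\sqrt\gamma$. Using the hypotheses along a whole segment gives a larger constant, on which our sharp bounds depend.

\begin{prop}\label{prop:stab}
Let $\Phi\in\F_K(\alpha,\beta,\gamma)$ with $\gamma<\alpha$. Then
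\begin{equation}\label{eq:stab}
\|\Phi(\sigma_1)-\Phi(\sigma_2)\|^2\ge(\alpha-\gamma)\|\sigma_1-\sigma_2\|^2\qquad\forall\sigma_1,\sigma_2\in K .
\end{equation}
Moreover, there is a map $\mathcal D\colon\R^m\to\R^n$ such that $\|\mathcal D(\Ld)-\sd\|\le\delta/\sqrt{\alpha-\gamma}$ whenever $\sd\in K$ and \eqref{eq:model} holds.
\end{prop}

\begin{proof}
Let $h=\sigma_1-\sigma_2$ and $y(t)=\Phi(\sigma_2+th)-\Phi(\sigma_2)$ for $0<t\le1$. By \eqref{eq:RIP}, $\|y'(t)\|^2\ge\alpha\|h\|^2$. By \eqref{eq:MN} with base point $\sigma_2+th$, $\|y'(t)-y(t)/t\|^2\le\gamma\|h\|^2$. Therefore
\[
\frac{d}{dt}\frac{\|y(t)\|^2}{t}=\|y'(t)\|^2-\Big\|y'(t)-\frac{y(t)}t\Big\|^2\ge(\alpha-\gamma)\|h\|^2 .
\]
Since $\|y(t)\|^2/t\to0$ as $t\to0$, integration yields \eqref{eq:stab}. The inverse of $\Phi|_K$ is thus $(\alpha-\gamma)^{-1/2}$-Lipschitz on $\Phi(K)$. By Kirszbraun's theorem it has an extension $\mathcal D$ to $\R^m$ with the same constant.
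\end{proof}

\section{Proximal-Gradient Method for \eqref{eq:J}}\label{sec:PGM}

Starting from $\sigma^{(0)}\in K$, the PGM with step-size $\mu>0$ reads
\begin{equation}\label{eq:PGM}
\sigma^{(j+1)}=\prox_{\mu\lambda g}\Big(\sigma^{(j)}-\mu\lambda\rho\,\sigma^{(j)}-\mu J_\Phi(\sigma^{(j)})^T\big(\Phi(\sigma^{(j)})-\Ld\big)\Big).
\end{equation}
For every $\mu$, its fixed points are the stationary points of $\Jl$.

\begin{theorem}\label{thm:main}
Let $\Phi\in\F_K(\alpha,\beta,\gamma)$, and set $a=\alpha+\lambda\rho$ and $\theta=\mu(\beta+\lambda\rho)$. Assume that
\begin{equation}\label{eq:par}
\theta\le1,\qquad\gamma<a,\qquad\text{and let}\qquad\nu=\frac{a-\gamma}{1+\theta\sqrt{\gamma/a}} .
\end{equation}
Then, for every $\sigma\in K$ and $j\ge0$, the iterates \eqref{eq:PGM} satisfy
\begin{equation}\label{eq:main1}
\|\sigma^{(j)}-\sigma\|^2\le(1-\mu\nu)^j\|\sigma^{(0)}-\sigma\|^2+\frac{2a}{\nu^2}\,\Jl(\sigma)
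\end{equation}
and, for every $p\in\rho\sigma+\partial g(\sigma)$,
\begin{equation}\label{eq:main2}
\|\sigma^{(j)}-\sigma\|^2\le\Big(1-\frac{\mu\nu}2\Big)^j\|\sigma^{(0)}-\sigma\|^2+\bigg(\frac{\sqrt a\,\|\Phi(\sigma)-\Ld\|+2\lambda\|p\|}{\nu}\bigg)^2 .
\end{equation}
Every stationary point $\overline\sigma$ satisfies both bounds without their first term and with $a-\gamma$ in place of $\nu$. In particular,
\begin{equation}\label{eq:main3}
\|\overline\sigma-\sigma\|^2\le\frac{2a}{(a-\gamma)^2}\,\Jl(\sigma).
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{app:main}. We compare the statement with \cite[Theorem 2]{LMR}.
\begin{enumerate}
\item The conditions required there, $2\mu\beta\le1$, $2\mu\lambda\rho\le1$ and $2\gamma<a$, imply \eqref{eq:par}. When they hold, \eqref{eq:main1} implies \eqref{eq:LMR} for every cluster point, since
\[
\frac{2a}{\nu^2}\le\frac2{(\sqrt a-\sqrt\gamma)^2}=\frac4{a-2\gamma+(\sqrt a-2\sqrt\gamma)^2}.
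\]
The larger range of $\gamma$ only requires a careful use of Young's inequality. The exact constant requires Proposition \ref{prop:stab}.
\item It is also asserted in \cite[Theorem 2]{LMR} that the whole sequence converges. This needs a further hypothesis. Take $n=1$, $K_{0,1}=[1,2]$, $g=\chi_{[1,2]}$ and $\Phi(\sigma)=(\cos(\sigma-\frac32),\sin(\sigma-\frac32))$, so that $\alpha=\beta=1$ and $\gamma=\frac14$. For $\mu=\frac12$ and $0<\lambda\rho\le1$ all the conditions in item 1 hold. If $\Ld=(10,0)$, then $f'(\sigma)=10\sin(\sigma-\frac32)+\lambda\rho\sigma$. Hence $f'(1)<-3$ and $f'(2)>4$, and the iterates starting from $1$ alternate between $1$ and $2$. The next corollary proves convergence for small noise.
\end{enumerate}

\begin{cor}\label{cor:rate}
In Theorem \ref{thm:main}, let $\gamma<\alpha$ and $g=R+\chi_K$, with $K$ closed and $R\colon\R^n\to[0,\infty)$ convex. Let $\sd\in K$ satisfy \eqref{eq:model}, and let $p^\dagger\in\rho\sd+\partial R(\sd)$. Then
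\begin{equation}\label{eq:rate}
\limsup_{j\to\infty}\|\sigma^{(j)}-\sd\|\le E:=\big(1+\theta\sqrt{\gamma/\alpha}\big)\Big(E_*(\delta)+\frac{2\lambda\|p^\dagger\|}{\alpha-\gamma}\Big).
\end{equation}
In particular, the choice $\lambda\sim\delta$ gives an error $O(\delta)$. Suppose also that $J_\Phi$ is $L$-Lipschitz on $K$ and that $L(2\sqrt\beta E+\delta)<\alpha$. Then $\Jl$ has exactly one stationary point, which is its global minimizer, and the iterates converge linearly to it from every $\sigma^{(0)}\in K$.
\end{cor}

\begin{proof}
The bound follows from \eqref{eq:main2}, because $\sqrt a/(a-\gamma)$, $1/(a-\gamma)$ and $\gamma/a$ are non-increasing in $a$. For the second part, choose $E'>E$ with $L(2\sqrt\beta E'+\delta)<\alpha$, and let $B=\{x\in K:\|x-\sd\|\le E'\}$. For $x,x'\in B$, with $\Delta=x-x'$ and $J=J_\Phi(x)$,
\[
\nabla f(x)-\nabla f(x')=(J^TJ+\lambda\rho)\Delta+J^T\big(\Phi(x)-\Phi(x')-J\Delta\big)+\big(J-J_\Phi(x')\big)^T\big(\Phi(x')-\Ld\big).
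\]
Let $P$ be the orthogonal projection onto the span of $K-K$. On this subspace, $P(J^TJ+\lambda\rho)$ is symmetric with spectrum in $[a,1/\mu]$. After applying $P$, the last two terms have norm at most $\sqrt\beta LE'\|\Delta\|$ and $L(\sqrt\beta E'+\delta)\|\Delta\|$, respectively. The proximal map is non-expansive, and $\prox_{\mu\lambda g}=\prox_{\mu\lambda g}\circ P$. Hence the iteration map is Lipschitz on $B$ with constant $1-\mu a+\mu L(2\sqrt\beta E'+\delta)<1$. By Theorem \ref{thm:main}, $B$ contains all stationary points and all but finitely many iterates. Since a global minimizer exists and is stationary, the claim follows.
\end{proof}

\section{A regularization model for undersampled data and inexact Oracles}\label{sec:sparse}

Let $\sigma_0\in K_{0,1}$, and let $\IO\subset\{1,\dots,n\}$ be the support predicted by the Oracle. This set is arbitrary and may be empty. For a set of indices $S$, define
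\[
K_S=\{\sigma\in K_{0,1}:\ \supp(\sigma-\sigma_0)\subset\IO\cup S\}.
\]
We say that $\Phi$ \emph{satisfies the assumptions of order $k$} if $\Phi\in\F_{K_S}(\alpha,\beta,\gamma)$ whenever $|S|\le k$.

The constraint used in \cite{LMR} is $\sigma\in K_\emptyset$, under which false negatives of the Oracle cannot be corrected. We replace it by a penalty, as in \cite{VL}:
\begin{equation}\label{eq:gO}
g(\sigma)=\sum_{i\notin\IO}|\sigma_i-\sigma_{0,i}|+\chi_{K_{0,1}}(\sigma),\qquad\rho=0 .
\end{equation}
Its proximal map soft-thresholds the components of $\sigma-\sigma_0$ outside $\IO$, and then projects $\sigma$ onto the box. Given a bound $s\ge1$ on the number of false negatives and $\varepsilon\in(0,1]$, we start \eqref{eq:PGM} at $\sigma^{(0)}=\sigma_0$ and use at step $j$ the parameter
\begin{equation}\label{eq:cont}
\lambda_j=\frac\varepsilon2\sqrt{\frac\alpha s}\;\delta_j,\qquad
\delta_j=\max\Big\{\delta,\ \Big(1-\frac{\mu(\alpha-\gamma)}8\Big)^{j/2}\big(\|\Phi(\sigma_0)-\Ld\|+\delta\big)\Big\}.
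\end{equation}
We leave aside the trivial case $\delta_0=0$, in which $\sigma_0$ fits the exact data.

\begin{theorem}\label{thm:sparse}
Let $\gamma<\alpha$ and $\mu\le1/(2\beta)$, and let $\Phi$ satisfy the assumptions of order $3k$ for an integer
\begin{equation}\label{eq:k}
k\ge\frac{400\,\alpha}{\varepsilon^2\mu(\alpha-\gamma)^2}\,s .
\end{equation}
Let $\sd\in K_{0,1}$ satisfy \eqref{eq:model} and differ from $\sigma_0$ in at most $s$ components outside $\IO$. Then every iterate of \eqref{eq:PGM}, \eqref{eq:gO}, \eqref{eq:cont} differs from $\sigma_0$ in fewer than $k+s$ components outside $\IO$, and
\begin{equation}\label{eq:sparse}
\|\sigma^{(j)}-\sd\|\le6E_*(\delta_j)\quad\forall j\ge0,\qquad
\limsup_{j\to\infty}\|\sigma^{(j)}-\sd\|\le(1+\varepsilon)\big(1+\mu\beta\sqrt{\gamma/\alpha}\big)E_*(\delta).
\end{equation}
In particular, for $\delta=0$ the iterates converge linearly to $\sd$.
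\end{theorem}

The proof is given in Appendix \ref{app:sparse}. Two comments are in order.
\begin{enumerate}
\item The quality of the Oracle affects the order of the assumptions, but not the error. For $\varepsilon=1$ and $\mu=1/(2\beta)$, condition \eqref{eq:k} reads $k\ge800\,s\,(\beta/\alpha)(1-\gamma/\alpha)^{-2}$. This is linear in the condition number, as in the linear theory \cite{XZ}. The numerical factor has not been optimized.
\item Compared with \cite{Blumensath}, the restriction on $\beta/\alpha$ disappears and the whole range $\gamma<\alpha$ is covered. The assumptions are needed at a larger multiple of $s$, so neither result contains the other.
\end{enumerate}

The assumptions of order $3k$ are compatible with $m\ll n$. They survive a random compression of any operator satisfying the hypotheses of \cite{LMR} with $\gamma<\alpha$ and a Lipschitz Jacobian.

\begin{cor}\label{cor:CS}
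Let $\Phi\in\F_{K_{0,1}}(\alpha,\beta,\gamma)$ have an $L$-Lipschitz Jacobian. Let $0<2\zeta<\sqrt\alpha-\sqrt\gamma$, $1\le n_0\le n$, $t>0$ and $\Gamma=2n(1+L(c_1-c_0)/\sqrt\beta)$. Let $A\in\R^{m'\times m}$ have independent $\mathcal N(0,1/m')$ entries, where
\[
m'\ge C\beta\zeta^{-2}\,(n_0\log\Gamma+t^2)
\]
and $C$ is a universal constant. Then, with probability at least $1-2e^{-t^2}$,
\[
A\Phi\in\F_{K_S}\big((\sqrt\alpha-\zeta)^2,(\sqrt\beta+\zeta)^2,(\sqrt\gamma+\zeta)^2\big)\qquad\text{for all }\IO,S\text{ with }|\IO\cup S|\le n_0 .
\]
Hence, for fixed $\beta/\alpha$, $\gamma/\alpha$, $\mu\beta$ and $\varepsilon$, Theorem \ref{thm:sparse} applies to $A\Phi$ with $m'=O((|\IO|+s)\log\Gamma)$ measurements, $\delta$ being the noise level of the compressed data.
\end{cor}

\begin{proof}
Let $Z$ be the set of all vectors
\[
J_\Phi(\sigma_2)v\qquad\text{and}\qquad\int_0^1\big(J_\Phi(\sigma_2+\tau(\sigma_1-\sigma_2))-J_\Phi(\sigma_2)\big)v\,d\tau,
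\]
where $\sigma_1,\sigma_2\in K_{0,1}$, $\|v\|=1$, and $v$, $\sigma_1-\sigma_0$, $\sigma_2-\sigma_0$ are supported in a common set of $n_0$ indices. It suffices to show that $|\|Az\|-\|z\||\le\zeta$ on $Z$.

These vectors have norm at most $2\sqrt\beta$. They are $2L$-Lipschitz in each $\sigma_i$ and $2\sqrt\beta$-Lipschitz in $v$, and there are at most $n^{n_0}$ supports. Taking nets in the three variables, we cover $Z$ by $(C'\Gamma/\omega)^{4n_0}$ balls of radius $\omega\sqrt\beta$, for every $0<\omega\le2$. Dudley's entropy integral \cite[Chapter 8]{Vershynin} then bounds the Gaussian width by $w(Z)\le C''\sqrt{\beta n_0\log\Gamma}$. The matrix deviation inequality (\cite{LMPV}, \cite[Section 9.1]{Vershynin}) states that, with probability at least $1-2e^{-t^2}$,
\[
\sup_{z\in Z}\big|\|Az\|-\|z\|\big|\le\frac{C'''}{\sqrt{m'}}\Big(w(Z)+t\sup_{z\in Z}\|z\|\Big).
\]
The right-hand side is at most $\zeta$ if $C$ is large enough. For the last claim, take $\zeta=(\sqrt\alpha-\sqrt\gamma)/3$ and $n_0=\min\{n,|\IO|+3k\}$, with $\mu$ and $k$ chosen according to the new constants.
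\end{proof}

\section{Optimality of the error bounds}\label{sec:lower}

Let $\sigma_0\in[c_0+w,c_1-w]^n$ for some $w>0$, and let $S$ be a non-empty set of indices. An \emph{instance} is a triple $(\Phi,\sd,\Ld)$ satisfying \eqref{eq:model}, where $\Phi\in\F_{K_{0,1}}(\alpha,\beta,\gamma)$ is smooth, $\sd\in K_{0,1}$ and $\supp(\sd-\sigma_0)=S$.

An \emph{algorithm with $Q$ evaluations} is given $\Ld$, $\sigma_0$, all the constants and the exact support $S$. It selects at most $Q$ points, adaptively and possibly at random, and receives the values of $\Phi$ and of all its derivatives at each of them. Whatever the answers, it then returns a vector $\widehat\sigma$. Its other computations are unrestricted. Each PGM step uses one evaluation.

\begin{theorem}\label{thm:lower}
Let $0\le\gamma<\alpha<\beta$ and $0<\varepsilon<1$. There are $d\in\mathbb N$ and $c>0$, depending only on $\alpha,\beta,\gamma,\varepsilon$, such that the following statements hold for all $n$ and $S$, for $m=n+d$, and for all $\delta>0$ with $E_*(\delta)\le w\sqrt{|S|}$.
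\begin{enumerate}
\item For every algorithm with $Q$ evaluations there is an instance on which
\[
\mathbb P\big(\|\widehat\sigma-\sd\|\ge(1-\varepsilon)E_*(\delta)\big)\ge1-2(Q+1)e^{-c|S|}.
\]
\item There is an instance in which $\sigma_0$ is a stationary point of $\|\Phi(\cdot)-\Ld\|^2$ and $\|\sigma_0-\sd\|\ge(1-\varepsilon)E_*(\delta)$.
\item There are two instances with the same $\Phi$ and $\Ld$ whose solutions are at distance at least $2(1-\varepsilon)\delta/\sqrt{\alpha-\gamma}$.
\end{enumerate}
If instead $\gamma=\alpha$ and $\delta>0$, or $\gamma>\alpha$ and $\delta\ge0$, then for $S=\{1\}$ and some $m$ there are two instances with the same $\Phi$ and $\Ld$ and with solutions $\sigma_0\pm we_1$.
\end{theorem}

The proof is given in Appendix \ref{app:lower}. By \eqref{eq:main2} with $g=\chi_{K_{0,1}}$, $\rho=0$ and $\mu=\varepsilon/\beta$, the PGM reaches the error $(1+2\varepsilon)E_*(\delta)$ on every instance after
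\[
O\bigg(\frac{\beta}{\varepsilon(\alpha-\gamma)}\log\Big(2+\frac{\|\sigma^{(0)}-\sd\|}{\varepsilon E_*(\delta)}\Big)\bigg)
\]
evaluations. By statement 1, an error below $(1-\varepsilon)E_*(\delta)$ cannot be guaranteed with probability $1/2$ by fewer than $e^{c|S|}/4-1$ evaluations. Statement 2 shows that the constant in \eqref{eq:main3} is sharp for $\rho=0$, and statement 3 that Proposition \ref{prop:stab} is sharp. The last assertion shows that for $\gamma\ge\alpha$ no method has an error tending to zero with $\delta$ uniformly over the class, even for a single unknown component.

\section{Conclusions}\label{sec:concl}

For operators satisfying the RIP and the mild non-linearity condition, uniformly stable recovery is possible exactly when $\gamma<\alpha$. In this whole range, the PGM approaches the smallest error that can be guaranteed with subexponentially many evaluations. With continuation it does so from undersampled data, and it corrects the false negatives of the Oracle. The lower bounds concern the class of operators and not the EIT map itself, whose structure may allow better results. Estimating $\gamma/\alpha$ for realistic electrode configurations, and choosing the parameters \eqref{eq:cont} without knowing the constants, are left to future work.

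\begin{thebibliography}{99}\small
\bibitem{ABC} P. Abdalla, R. Balan, and J. Chen. Uniform recovery of structured signals from nonlinear observations: improved error rates. arXiv:2604.20075, 2026.
\bibitem{APPW} G. S. Alberti, R. Petit, C. Poon, and I. Waldspurger. On the non-convexity issue in the radial Calder\'on problem. arXiv:2507.03379, 2025.
\bibitem{Blumensath} T. Blumensath. Compressed sensing with nonlinear observations and related nonlinear optimization problems. \emph{IEEE Trans. Inform. Theory}, 59, 2013. arXiv:1205.1650.
\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59, 2006.
\bibitem{CM} J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.
\bibitem{dHQS} M. V. de Hoop, L. Qiu, and O. Scherzer. Local analysis of inverse problems: H\"older stability and iterative reconstruction. \emph{Inverse Problems}, 28, 2012.
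\bibitem{Donoho} D. L. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{EFS} M. Ehler, M. Fornasier, and J. Sigl. Quasi-linear compressed sensing. \emph{Multiscale Model. Simul.}, 12, 2014.
\bibitem{HNS} M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.}, 72, 1995.
\bibitem{Harrach} B. Harrach. The Calder\'on problem with finitely many unknowns is equivalent to convex semidefinite optimization. \emph{SIAM J. Math. Anal.}, 55, 2023.
\bibitem{JTK} P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{Advances in Neural Information Processing Systems}, 2014.
\bibitem{LMR} D. Lazzaro, S. Morigi, and L. Ratti. Oracle-Net for nonlinear compressed sensing in Electrical Impedance Tomography reconstruction problems. arXiv:2404.06342, April 2024. Published in \emph{J. Sci. Comput.}, 101:49, 2024.
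\bibitem{LR} A. Lechleiter and A. Rieder. Newton regularizations for impedance tomography: convergence by local injectivity. \emph{Inverse Problems}, 24, 2008.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.
\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60, 1954.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{RL} A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{SCI} E. Somersalo, M. Cheney, and D. Isaacson. Existence and uniqueness for electrode models for electric current computed tomography. \emph{SIAM J. Appl. Math.}, 52, 1992.
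\bibitem{VL} N. Vaswani and W. Lu. Modified-CS: modifying compressive sensing for problems with partially known support. \emph{IEEE Trans. Signal Process.}, 58, 2010.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{XZ} L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23, 2013.
\end{thebibliography}

\appendix
\section{Appendix}

Throughout the Appendix we write $\kappa=\alpha-\gamma$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first study one step with $\rho=0$. The lemma does not require $g\ge0$.

\begin{lemma}\label{lem:step}
Let $g$ be proper, lower semi-continuous and convex with domain $K$, and let $\Phi\in\F_K(\alpha,\beta,\gamma)$ with $\gamma<\alpha$. For $x,\sigma\in K$ set
\begin{gather*}
J=J_\Phi(x),\qquad r=\Phi(x)-\Ld,\qquad e=\Phi(\sigma)-\Ld,\qquad x^+=\prox_{\mu\lambda g}(x-\mu J^Tr),\\
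h=x-\sigma,\qquad h^+=x^+-\sigma,\qquad B_\theta=2\langle Jh,r\rangle-\theta\|r\|^2 .
\end{gather*}
Then
\begin{equation}\label{eq:step}
\|h^+\|^2\le\|h\|^2-\mu B_{\mu\beta}+2\mu\lambda\big(g(\sigma)-g(x^+)\big)
\end{equation}
and, for every $\theta\in[0,1]$,
\begin{equation}\label{eq:drift}
B_\theta\ge\nu_\theta\|h\|^2-\frac{\alpha}{\nu_\theta}\|e\|^2,\qquad\nu_\theta=\frac{\kappa}{1+\theta\sqrt{\gamma/\alpha}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=x^+-x$. The optimality condition of the proximal step is
\begin{equation}\label{eq:opt}
\langle\Delta+\mu J^Tr,\,x^+-z\rangle\le\mu\lambda\big(g(z)-g(x^+)\big)\qquad\forall z\in K .
\end{equation}
Take $z=\sigma$. Since $2\langle\Delta,h^+\rangle=\|h^+\|^2-\|h\|^2+\|\Delta\|^2$, we get
\[
\|h^+\|^2\le\|h\|^2-2\mu\langle Jh,r\rangle-\big(\|\Delta\|^2+2\mu\langle J\Delta,r\rangle\big)+2\mu\lambda\big(g(\sigma)-g(x^+)\big).
\]
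As $\|J\Delta\|\le\sqrt\beta\|\Delta\|$, we have $\|\Delta\|^2+2\mu\langle J\Delta,r\rangle\ge-\mu^2\beta\|r\|^2$. This proves \eqref{eq:step}.

We prove \eqref{eq:drift} for $\theta=0$ and $\theta=1$, and then interpolate. Let $D=\Phi(x)-\Phi(\sigma)$, so that $r=D+e$. By \eqref{eq:stab} and \eqref{eq:MN},
\[
2\langle Jh,D\rangle=\|Jh\|^2+\|D\|^2-\|D-Jh\|^2\ge\|Jh\|^2+(\kappa-\gamma)\|h\|^2 .
\]
Adding $2\langle Jh,e\rangle\ge-\frac\kappa\alpha\|Jh\|^2-\frac\alpha\kappa\|e\|^2$ and using \eqref{eq:RIP},
\[
B_0\ge\frac\gamma\alpha\|Jh\|^2+(\kappa-\gamma)\|h\|^2-\frac\alpha\kappa\|e\|^2\ge\kappa\|h\|^2-\frac\alpha\kappa\|e\|^2 .
\]
Next, let $q=\sqrt{\gamma/\alpha}<1$, so that $\kappa=\alpha(1-q^2)$. By \eqref{eq:MN} and the convexity of the square,
\[
\|Jh-r\|^2\le\big(q\sqrt\alpha\|h\|+\|e\|\big)^2\le q\alpha\|h\|^2+\frac{\|e\|^2}{1-q},
\]
and therefore
\[
B_1=\|Jh\|^2-\|Jh-r\|^2\ge\frac\kappa{1+q}\|h\|^2-(1+q)\frac\alpha\kappa\|e\|^2 .
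\]
Finally, $B_\theta=(1-\theta)B_0+\theta B_1$, and $1-\theta+\frac\theta{1+q}\ge\frac1{1+\theta q}$ by the convexity of $t\mapsto1/t$. This gives \eqref{eq:drift}.
\end{proof}

To include $\rho$, consider $\widetilde\Phi(x)=(\Phi(x),\sqrt{\lambda\rho}\,x)$, which belongs to $\F_K(a,\beta+\lambda\rho,\gamma)$. Note that $0<\nu\le a\le1/\mu$.

The iteration \eqref{eq:PGM} is the step of Lemma \ref{lem:step} for $\widetilde\Phi$ with datum $(\Ld,0)$. In this case $\|e\|^2=2f(\sigma)$. Since $g\ge0$ and $a/\nu\ge1$, \eqref{eq:step} and \eqref{eq:drift} give
\[
\|h^+\|^2\le(1-\mu\nu)\|h\|^2+\frac{2\mu a}\nu\,\Jl(\sigma).
\]
Summing the geometric series yields \eqref{eq:main1}.

The same iteration is also the step of Lemma \ref{lem:step} for $\widetilde\Phi$ with datum $(\Ld,\sqrt{\lambda\rho}\,\sigma)$ and penalty $\widetilde g=g+\rho\langle\sigma,\cdot\rangle$, because $\prox_{\mu\lambda\widetilde g}(y)=\prox_{\mu\lambda g}(y-\mu\lambda\rho\sigma)$. Now $\|e\|=\|\Phi(\sigma)-\Ld\|$ and $p\in\partial\widetilde g(\sigma)$, so that
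\[
\|h^+\|^2\le(1-\mu\nu)\|h\|^2+\frac{\mu a}\nu\|e\|^2+2\mu\lambda\|p\|\,\|h^+\| .
\]
Let $E=(\sqrt a\|e\|+2\lambda\|p\|)/\nu$. If $E=0$, \eqref{eq:main2} is immediate. Otherwise set $\omega=\lambda\|p\|/E\le\nu/2$. Then
\[
\frac a\nu\|e\|^2\le\sqrt a\|e\|E=(\nu-2\omega)E^2,\qquad2\lambda\|p\|\,\|h^+\|\le\omega\big(\|h^+\|^2+E^2\big).
\]
It follows that $\|h^+\|^2\le\vartheta\|h\|^2+(1-\vartheta)E^2$, where $0\le\vartheta=\frac{1-\mu\nu}{1-\mu\omega}\le1-\frac{\mu\nu}2$. This proves \eqref{eq:main2}.

A stationary point $\overline\sigma$ is a fixed point for every $\mu$. The remaining assertions follow by taking $\sigma^{(0)}=\overline\sigma$ and letting first $j\to\infty$, then $\mu\to0$. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

Let $S^\dagger=\supp(\sd-\sigma_0)\setminus\IO$, let $U$ be the complement of $\IO\cup S^\dagger$, and let $N(x)=\sum_{i\in U}|x_i-\sigma_{0,i}|$. Then $N(\sd)=0$, and $g-N$ is $\sqrt s$-Lipschitz on $K_{0,1}$. Set $\tau=\mu\kappa/4\le1/8$, $M=100\alpha^2/\kappa^2$, and
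\[
V_\lambda(x)=\|\Phi(x)-\Ld\|^2+2\lambda(1+4\mu\alpha)N(x)+4\alpha(1-\tau)\|x-\sd\|^2 .
\]
We prove by induction that
\begin{equation}\label{eq:ind}
V_{\lambda_j}(\sigma^{(j)})\le M\delta_j^2,\qquad|U\cap\supp(\sigma^{(j)}-\sigma_0)|<k .
\end{equation}
Note that $k\ge s$. For $j=0$, Proposition \ref{prop:stab} on $K_{S^\dagger}$ gives $\kappa\|\sigma_0-\sd\|^2\le\delta_0^2$. Hence $V_{\lambda_0}(\sigma_0)\le(1+4\alpha/\kappa)\delta_0^2\le M\delta_0^2$.

Assume \eqref{eq:ind} for some $j$. We use the notation of Lemma \ref{lem:step}, with $x=\sigma^{(j)}$, $\sigma=\sd$ and $\lambda=\lambda_j$. By \eqref{eq:cont} and \eqref{eq:k},
\begin{equation}\label{eq:lam}
4\lambda^2s\le\alpha\delta_j^2,\qquad\mu k\lambda^2\ge M\delta_j^2 .
\end{equation}

\emph{Step 1: the new iterate is sparse.} Suppose that $x_i^+\ne\sigma_{0,i}$ for all $i$ in a set $P\subset U$ with $|P|=k$. By the form of the proximal map, $\mu\lambda<|x_i-\sigma_{0,i}|+\mu|(J^Tr)_i|$ for $i\in P$. The set $S=S^\dagger\cup P\cup(U\cap\supp(x-\sigma_0))$ has at most $3k$ elements, and $x\in K_S$. By \eqref{eq:RIP}, the restriction of $J^Tr$ to $P$ has norm at most $\sqrt\beta\|r\|$. Summing over $P$,
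\[
\mu\lambda k<N(x)+\mu\sqrt{k\beta}\,\|r\|\le N(x)+\frac{\mu\lambda k}2+\frac{\mu\beta}{2\lambda}\|r\|^2 .
\]
Thus $\mu k\lambda^2<2\lambda N(x)+\|r\|^2\le M\delta_j^2$, contradicting \eqref{eq:lam}. This proves the second part of \eqref{eq:ind} for $j+1$.

Consequently $x$, $x^+$ and $\sd$ lie in a common set $K_S$ with $|S|\le3k$. Replacing $g$ by $g+\chi_{K_S}$ does not change $x^+$, so Lemma \ref{lem:step} and \eqref{eq:opt} apply.

\emph{Step 2: the error.} Since $\mu\beta\le\frac12$ and $\nu_1\ge\kappa/2$, \eqref{eq:drift} gives
\[
B_{\mu\beta}\ge B_1+\frac12\|r\|^2\ge\frac\kappa2\|h\|^2-\frac{2\alpha}\kappa\delta_j^2+\frac12\|r\|^2 .
\]
Moreover $g(\sd)-g(x^+)\le\sqrt s\|h^+\|-N(x^+)$, and $2\mu\lambda\sqrt s\|h^+\|\le\tau\|h^+\|^2+\mu\alpha\delta_j^2/\kappa$ by \eqref{eq:lam}. Inserting these bounds in \eqref{eq:step},
\begin{equation}\label{eq:A}
(1-\tau)\|h^+\|^2+2\mu\lambda N(x^+)\le(1-2\tau)\|h\|^2-\frac\mu2\|r\|^2+\frac{3\mu\alpha}\kappa\delta_j^2 .
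\end{equation}

\emph{Step 3: the residual.} Let $r^+=\Phi(x^+)-\Ld$. By \eqref{eq:MN} and the Lipschitz continuity of $\Phi$,
\[
\|r^+\|^2\le\|r\|^2+2\langle r,J\Delta\rangle+2\sqrt\gamma\|r\|\|\Delta\|+\beta\|\Delta\|^2 ,
\]
while \eqref{eq:opt} with $z=x$ gives
\[
2\langle r,J\Delta\rangle\le-\frac2\mu\|\Delta\|^2+2\lambda\sqrt s\|\Delta\|+2\lambda\big(N(x)-N(x^+)\big).
\]
We use $\beta\le\frac1{2\mu}$, together with
\[
2\sqrt\gamma\|r\|\|\Delta\|\le\mu\alpha\|r\|^2+\frac1\mu\|\Delta\|^2,\qquad2\lambda\sqrt s\|\Delta\|\le2\mu\lambda^2s+\frac1{2\mu}\|\Delta\|^2 .
\]
The terms in $\|\Delta\|^2$ cancel, and by \eqref{eq:lam}
\begin{equation}\label{eq:B}
\|r^+\|^2+2\lambda N(x^+)\le(1+\mu\alpha)\|r\|^2+2\lambda N(x)+\frac{\mu\alpha}2\delta_j^2 .
\end{equation}

\emph{Step 4: conclusion.} The possible growth of the residual in \eqref{eq:B} is absorbed by the negative term in \eqref{eq:A}. We add $4\alpha$ times \eqref{eq:A} to \eqref{eq:B}. Since $12\mu\alpha^2/\kappa+\mu\alpha/2\le\tau M/2$, we obtain
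\[
V_\lambda(x^+)\le(1-\mu\alpha)\|r\|^2+2\lambda N(x)+4\alpha(1-2\tau)\|h\|^2+\frac\tau2M\delta_j^2 .
\]
Now $1-\mu\alpha\le1-\tau$, $1\le(1-\tau)(1+4\mu\alpha)$ and $1-2\tau\le(1-\tau)^2$. Therefore
\[
V_\lambda(x^+)\le(1-\tau)V_\lambda(x)+\frac\tau2M\delta_j^2\le\Big(1-\frac\tau2\Big)M\delta_j^2\le M\delta_{j+1}^2 .
\]
As $\lambda_{j+1}\le\lambda$, the induction is complete.

From \eqref{eq:ind} we get $\frac72\alpha\|\sigma^{(j)}-\sd\|^2\le M\delta_j^2$. This gives the first bound in \eqref{eq:sparse}, and also the second one if $\delta=0$. If $\delta>0$, then $2\lambda_j\sqrt s=\varepsilon\sqrt\alpha\,\delta$ for large $j$. With $\nu=\nu_{\mu\beta}$, Lemma \ref{lem:step} then yields
\[
\|h^+\|^2\le(1-\mu\nu)\|h\|^2+\frac{\mu\alpha}\nu\delta^2+\mu\varepsilon\sqrt\alpha\,\delta\,\|h^+\| .
\]
Hence the finite number $y=\frac{\nu}{\sqrt\alpha\,\delta}\limsup_j\|\sigma^{(j)}-\sd\|$ satisfies $y^2\le1+\varepsilon y$, and so $y\le1+\varepsilon$. \qed

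\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We call a smooth curve $G$, defined on $\R$, \emph{$\xi$-admissible} if
\[
\|G'(t)\|=1,\qquad\|G(t)-G(t')-G'(t')(t-t')\|\le(1+\xi)|t-t'|\qquad\forall t,t'\in\R .
\]
This property is preserved by linear isometries, by the rescalings $G\mapsto\ell G(\cdot/\ell)$, and by forming $(G_1\cos\varphi,G_2\sin\varphi)$ from two $\xi$-admissible curves, for a constant $\varphi$.

\begin{lemma}\label{lem:curve}
For every $\xi\in(0,1)$ there are $d\in\mathbb N$, $\xi_0\in(0,\xi]$ and a unit vector $\omega_0\in\R^d$ for which there exist:
\begin{enumerate}
\item[(a)] a $2\pi$-periodic, $\xi$-admissible curve $G$ in $\R^d$ with $G(0)=0$;
\item[(b)] a smooth map $W\colon\R\times(0,\infty)\to\R^d$ such that each curve $W(\cdot,\ell)$ is $\xi$-admissible, and
\[
W(t,\ell)=t\omega_0\ \text{ for }|t|\le\xi_0\ell,\qquad\|W(t,\ell)\|\le\xi\ell,\qquad\|\partial_\ell W(t,\ell)\|\le\xi .
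\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix an integer $N\ge6/\xi$ and define the unit-speed curve
\[
G(t)=\frac1{\sqrt N}\Big(\frac{e^{i2^lt}-1}{i2^l}\Big)_{l=1}^N\in\mathbb C^N=\R^{2N}.
\]
With $\phi(x)=|(e^{ix}-1)/(ix)-1|^2$, we have
\[
\frac{\|G(t)-G(t')-G'(t')(t-t')\|^2}{|t-t'|^2}=\frac1N\sum_{l=1}^N\phi\big(2^l(t-t')\big).
\]
For $|x|\le2$, $\phi(x)\le x^2/4\le1$. For $|x|>2$, $\phi(x)\le(1+2/|x|)^2\le1+6/|x|$. The sum of $6/|x|$ over the terms of a dyadic progression with $|x|>2$ is at most $6$. The average is thus at most $1+6/N\le(1+\xi/2)^2$, and $G$ is even $(\xi/2)$-admissible. We take $d=4N$, and for (a) we regard $\R^{2N}$ as a subspace of $\R^d$.

(b) We first straighten $G$ near the origin. Let $t_0=2^{-N-3}\xi$. Choose a smooth function $\psi$ with $\psi(t)=0$ for $|t|\le t_0$, $\psi(t)=t$ for $|t|\ge2t_0$, and $|\psi(t)-t|\le2t_0$ everywhere. Set $H(t)=\int_0^tG'(\psi(t'))\,dt'\in\R^{2N}$. Then $\|H'\|=1$, and $\|H'-G'\|\le\xi/4$ because $\|G''\|\le2^N$. Hence $H$ is $\xi$-admissible. It equals $tG'(0)$ for $|t|\le t_0$. It is also bounded, say by $B$, since $H'-G'$ has compact support.

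We now join rescaled copies $H_l(t)=2^lH(2^{-l}t)$, $l\in\mathbb Z$. Let $\varphi_0\colon[1,2]\to[0,\pi/2]$ be smooth, equal to $0$ near $1$ and to $\pi/2$ near $2$. For $2^l\le\ell\le2^{l+1}$, put $\varphi=\varphi_0(2^{-l}\ell)$ and
\[
\widetilde W(t,\ell)=\Big(H_l(t)\cos^2\varphi+H_{l+1}(t)\sin^2\varphi,\ \big(H_{l+1}(t)-H_l(t)\big)\sin\varphi\cos\varphi\Big)\in\R^{d}.
\]
This map equals $(H_l,0)$ for $\ell$ near $2^l$, so it is smooth. For fixed $\ell$ it is a rotation of $(H_l\cos\varphi,H_{l+1}\sin\varphi)$, hence it is $\xi$-admissible. For $|t|\le t_0\ell/2$ it equals $t\omega_0$, with $\omega_0=(G'(0),0)$. Finally,
\[
\|\widetilde W\|\le2B\ell,\qquad\|\partial_\ell\widetilde W\|=2^{-l}|\varphi_0'|\,\|H_{l+1}-H_l\|\le3B\max|\varphi_0'| .
\]
It remains to take $W(t,\ell)=\widetilde W(t,b\ell)$, with $b>0$ small enough, and $\xi_0=\min\{\xi,bt_0/2\}$.
\end{proof}

Let $\mathcal U$ be the set of unit vectors with entries $\pm|S|^{-1/2}$ on $S$ and $0$ elsewhere. For $u\in\mathcal U$ we write $z=\sigma-\sigma_0$ and $t=\langle u,z\rangle$. If $0<T\le w\sqrt{|S|}$, the points $\sigma_0\pm Tu$ belong to $K_{0,1}$. In statements 1--3, $\xi$ is chosen small in terms of $\alpha,\beta,\gamma,\varepsilon$ only.

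\medskip
\emph{Statement 1: the operators.} Define
\[
T=\Big(1-\frac\varepsilon2\Big)E_*(\delta),\qquad\sqrt{\alpha'}=\sqrt\alpha+\xi\sqrt\gamma,\qquad\sqrt{\gamma'}=\frac{\sqrt\gamma}{1+3\xi},
\]
and, in $\R^{1+d}$,
\[
Y(t,\ell)=\big(\sqrt{\alpha'-\gamma'}\,t,\ \sqrt{\gamma'}\,W(t,\ell)\big),\qquad v=\frac1{\sqrt{\alpha'}}\big(\sqrt{\alpha'-\gamma'},\ \sqrt{\gamma'}\,\omega_0\big).
\]
Then $\|v\|=1$ and $\|\partial_tY\|^2=\alpha'$. Let $Y_\parallel=\langle Y,v\rangle$, and let $Y_\perp$ be the component of $Y$ in $v^\perp$, which we identify isometrically with $\R^d$. For $u\in\mathcal U$ set
\begin{gather*}
\Psi_u(z,\ell)=\big(\sqrt{\alpha'}\,(z-tu)+Y_\parallel(t,\ell)\,u,\ Y_\perp(t,\ell)\big)\in\R^{n+d},\\
\Phi_u(\sigma)=\Psi_u(z,\ell(z)),\qquad\ell(z)=\sqrt{T^2+\|z\|^2}.
\end{gather*}
For fixed $\ell$, the differential of $\Psi_u(\cdot,\ell)$ is $\sqrt{\alpha'}$ times an isometry, and the linearization error over an increment $h$ is at most $(1+\xi)\sqrt{\gamma'}\|h\|$. Moreover, $\|\partial_\ell\Psi_u\|\le\xi\sqrt{\gamma'}$ and $\ell(\cdot)$ is $1$-Lipschitz. Substituting $\ell=\ell(z)$ therefore changes the Jacobian by at most $\xi\sqrt{\gamma'}$, and the linearization error by at most $2\xi\sqrt{\gamma'}\|h\|$. Thus $\Phi_u$ satisfies \eqref{eq:MN}, and
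\[
\sqrt\alpha\,\|h\|\le\|J_{\Phi_u}(\sigma)h\|\le(\sqrt\alpha+2\xi\sqrt\gamma)\|h\| .
\]
For small $\xi$ we conclude that $\Phi_u\in\F_{K_{0,1}}(\alpha,\beta,\gamma)$. Since $Y=\sqrt{\alpha'}\,tv$ for $|t|\le\xi_0\ell$, we also have
\begin{equation}\label{eq:hide}
\Phi_u(\sigma)=\Phi_*(\sigma):=(\sqrt{\alpha'}\,z,0)\qquad\text{on the open set }\{|\langle u,z\rangle|<\xi_0\ell(z)\}.
\end{equation}

\emph{Statement 1: the data.} Let $\sd_u=\sigma_0+Tu$ and $\Ld=(0,Y_\perp(T,\sqrt2\,T))$. The datum does not depend on $u$, and
\[
\|\Phi_u(\sd_u)-\Ld\|=|Y_\parallel(T,\sqrt2\,T)|\le\frac{\alpha'-\gamma'+\sqrt2\,\xi\gamma'}{\sqrt{\alpha'}}\,T .
\]
As $\xi\to0$, the factor multiplying $T$ tends to $\kappa/\sqrt\alpha$, and $\kappa T/\sqrt\alpha=(1-\varepsilon/2)\delta$. Hence, for small $\xi$, $(\Phi_u,\sd_u,\Ld)$ is an instance for every $u\in\mathcal U$.

\emph{Statement 1: the hidden direction.} Fix the random seed of the algorithm, and run it with datum $\Ld$ and operator $\Phi_*$. Let $\sigma_0+z_1,\dots,\sigma_0+z_Q$ be its evaluation points, repeated if necessary, and let $\sigma_0+z_{Q+1}$ be its output. Draw $u$ uniformly from $\mathcal U$, independently of the seed. Since $\ell(z)>\|z\|$, Hoeffding's inequality gives
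\[
\mathbb P\big(|\langle u,z_i\rangle|\ge\xi_0\ell(z_i)\text{ for some }i\le Q+1\big)\le2(Q+1)e^{-\xi_0^2|S|/2}.
\]
Suppose that this event does not occur. By \eqref{eq:hide} and induction on the evaluations, the algorithm receives the same answers from $\Phi_u$ as from $\Phi_*$, and returns the same output. If $\|z_{Q+1}\|\ge2T$, its error is at least $T$. Otherwise $\ell(z_{Q+1})\le3T$, and its error is at least $T-\langle u,z_{Q+1}\rangle\ge(1-3\xi)T$. For $6\xi\le\varepsilon$, the error is at least $(1-\varepsilon)E_*(\delta)$ in both cases. Averaging over the seed and over $u$, we find a fixed $u$ for which statement 1 holds, with $c=\xi_0^2/2$.

\medskip
\emph{The remaining statements.} Fix $u\in\mathcal U$ and $T>0$. Let now $\gamma'=\min\{\alpha,\gamma/(1+\xi)^2\}$ and
\[
\Phi(\sigma)=\Big(\sqrt\alpha\,(z-tu)+\sqrt{\alpha-\gamma'}\,tu,\ \sqrt{\gamma'}\,\frac T{2\pi}\,G\Big(\frac{2\pi t}T\Big)\Big).
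\]
The Jacobian of $\Phi$ is $\sqrt\alpha$ times an isometry, and \eqref{eq:MN} holds by admissibility. By periodicity,
\[
\Phi(\sigma_0)=0,\qquad\Phi(\sigma_0\pm Tu)=\big(\pm\sqrt{\alpha-\gamma'}\,Tu,\ 0\big).
\]

For statement 2, take $T=\sqrt\alpha\,\delta/(\alpha-\gamma')$, which lies between $(1-\varepsilon)E_*(\delta)$ and $E_*(\delta)$ for small $\xi$. Let $\sd=\sigma_0+Tu$. The orthogonal projection of $\Phi(\sd)$ onto the range of $J_\Phi(\sigma_0)$ has norm $(\alpha-\gamma')T/\sqrt\alpha=\delta$. Let $\Ld$ be $\Phi(\sd)$ minus this projection. Then \eqref{eq:model} holds and $J_\Phi(\sigma_0)^T(\Phi(\sigma_0)-\Ld)=0$.

For statement 3, take $\Ld=0$ and $T=\delta/\sqrt{\alpha-\gamma'}\le E_*(\delta)$. Both points $\sigma_0\pm Tu$ satisfy \eqref{eq:model}, and $T\ge(1-\varepsilon)\delta/\sqrt\kappa$ for small $\xi$.

Finally, if $\gamma\ge\alpha$, take $\Ld=0$, $u=e_1$ and $T=w$. The points $\sigma_0\pm we_1$ satisfy \eqref{eq:model} as soon as $\sqrt{\alpha-\gamma'}\,w\le\delta$. If $\gamma=\alpha$ and $\delta>0$, this holds for small $\xi$. If $\gamma>\alpha$, then $\gamma'=\alpha$ for small $\xi$, and it holds for every $\delta\ge0$. \qed

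\end{document}
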